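\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{planedef}{Definition (Plane certificate)}

\newcommand{\F}{\mathbb F}
\newcommand{\Rel}{\operatorname{Rel}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\turn}{\operatorname{turn}}
\newcommand{\xor}{\oplus}
\newcommand{\View}{\mathsf{View}}

\title{Randomness Complexity of Binary Multi-Secret Sharing
on Complete and General Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much randomness a dealer needs to label the edges of a graph so
that each vertex learns its own secret bit and nothing more. Anilkumar et al.\
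settled the triangle, and Marszalik settled $K_4$ with computer assistance.
We extend the classification to $K_n$ for every $n\ge4$. The minimum number of
random states is one, two, three or four. Explicit parity conditions decide
the first two values, and the existence of a certain arrangement of ternary
planes decides the third. On every graph, at least four states are needed if
more than half of all secret vectors are permitted. For unrestricted secrets,
we give a formula for the minimum number of random bits on every connected
graph of minimum degree at least two. No proof uses a computer.
\end{abstract}

\section{Introduction}

Each vertex of a graph $G$ is to receive one secret bit, and the vector of
secrets belongs to a public set $D$, the domain. A dealer draws a random state
and writes a share on every edge. The shares around a vertex have to determine
its bit, and their joint distribution may depend on that bit only. Let $m_G(D)$
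be the least number of states with which this can be done.

This problem is a case of the correlated multi-secret sharing of Data et
al.~\cite{Data}. Anilkumar et al.~\cite{Anil} solved it on $K_3$.
Marszalik~\cite{Mar} characterized $m_G(D)=1$ and $m_G(D)\le2$ on all graphs,
determined $m_{K_4}(D)$ for all $D$, and asked for criteria on larger graphs.
The boundary between three and four states was found there by exhaustive search
over a finite normal form, under two source distributions.

We extend that classification from $K_4$ to every $K_n$ with $n\ge4$
(Theorem~\ref{thm:main}). The extension covers all connected graphs on which
four states suffice for every domain, and we identify these graphs. It rests on
four results.
\begin{enumerate}[leftmargin=*]
\item On any graph, a domain that needs more than two states admits three
exactly when the vertices can be given planes over $\F_3$ that intersect in a
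prescribed way (Theorem~\ref{thm:three}).
\item On any graph with $n$ vertices, $m_G(D)\le3$ forces $|D|\le2^{n-1}$
(Theorem~\ref{thm:half}). This is sharp.
\item On a connected graph $G\ne K_3$ of minimum degree at least two,
unrestricted secrets need exactly
\[
 \max\left\{2,\ \max_I\left\lceil\frac{|I|}{|N(I)|-1}\right\rceil\right\}
\]
fair random bits. Here $I$ ranges over nonempty independent sets and $N(I)$ is
the neighborhood of $I$ (Theorem~\ref{thm:bits}).
\item On $K_n$, the existence of a one-bit scheme is always witnessed by at most
two parity relations (Theorem~\ref{thm:onebit}).
\end{enumerate}
For general $n$ our three-state criterion is a certificate condition, like the
general one-bit criterion of~\cite{Mar}, and we do not list the domains that
meet it. For $n=4$ it yields the list of~\cite{Mar} by a short direct argument.
For $n=10$ we exhibit a three-state domain that satisfies no affine relation
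over any abelian group.

The main text presents the criteria and the schemes and ends with the
classification. The appendices contain the reduction to a uniform source, the
half-cube bound, a covering theorem for forests, and the converses for $K_n$
and $K_4$.

\section{Model and Known Criteria}\label{sec:model}

We follow the notation of~\cite{Mar}. Fix a finite simple graph $G=(V,E)$ with
$n=|V|$ and a nonempty $D\subseteq\F_2^V$. A \emph{scheme} has a finite set of
source states, with positive probabilities that do not depend on the input. It
assigns a share $W_e(x,r)$ from a finite alphabet to every edge $e$, input
$x\in D$ and state $r$. Put $\View_v(x,r)=(W_e(x,r):e\ni v)$. We require:
\begin{itemize}[leftmargin=*]
\item \emph{Correctness:} $\View_v(x,r)$ determines $x_v$.
\item \emph{Privacy:} the distribution of the view of $v$ depends on $x$ only
through $x_v$.
\end{itemize}
The minimum number of states is $m_G(D)$, which is infinite if there is no
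scheme. It cannot increase when edges are added or inputs are removed.

Let $\Rel(D)$ be the space of all $a\in\F_2^V$ for which $a\cdot x$ is constant
on $D$. A vertex $v$ is \emph{active} if $x_v$ is not constant. Two distinct
vertices have a \emph{pair relation} if $x_u\xor x_v$ is constant. An edge
joining two such vertices is a \emph{pair edge}, and its ends are
\emph{pair-covered}. A set of edges is \emph{even} if all its degrees are even.

A \emph{signed certificate} is a set $H\subseteq E$ without pair edges, together
with bits $q_v(e)$ for $v\in e\in H$, that has two properties. First, $q_v$
takes both values at every active vertex that is not pair-covered. Second, for
every even $z\subseteq H$,
\[
 \turn_q(z):=\Bigl(\bigoplus_{e\in z,\ e\ni v}q_v(e)\Bigr)_{v\in V}\in\Rel(D).
\]

\begin{theorem}[{Marszalik~\cite[Prop.~1, Thms.~3 and~4]{Mar}}]\label{thm:known}
We have $m_G(D)=1$ if and only if all active vertices are pair-covered, and
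$m_G(D)\le2$ if and only if a signed certificate exists. On $K_4$ the latter
holds if and only if $\Rel(D)$ contains a nonzero vector of even weight.
\end{theorem}

The proofs of these statements involve no computation. We also use an
observation from~\cite[App.~A]{Mar}: \emph{if $uv$ is not a pair edge, the
distribution of its share does not depend on the input.} If an endpoint is
inactive, this is privacy at that endpoint. Otherwise $(x_u,x_v)$ takes at least
three values, and privacy at $u$ and $v$ links all of them.

\section{The Exact Three-State Theorem}

Outside the uniform distribution and the weights
$(\frac12,\frac14,\frac14)$, a three-state source can be reduced to at most two
states~\cite[Prop.~12]{Mar}. We remove the second exception.

\begin{lemma}[Uniform source]\label{lem:uniform}
If some scheme for $(G,D)$ has a nonuniform three-state source, then
$m_G(D)\le2$.
\end{lemma}
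Appendix~\ref{app:uniform} contains the proof.

Now let the source be uniform on $\F_3$. A symbol of probability $1/3$ on an
edge singles out one state for each input. It therefore defines a function
$D\to\F_3$, which we regard as a \emph{point} of $\F_3^D$. We also regard $x_v$
as a $\{0,1\}$-valued element of $\F_3^D$, and multiply functions pointwise.

For every vertex choose $t_v\in\F_3^D$ and $\varepsilon_v\in\{1,-1\}^D$, and put
\begin{equation}\label{eq:plane}
\begin{aligned}
 p_v(i,j)&=t_v+i\,\varepsilon_v(1-x_v)+j\,\varepsilon_vx_v,\\
 \Pi_v&=\{p_v(i,j):i,j\in\F_3\}.
\end{aligned}
\end{equation}
If $v$ is inactive, $\Pi_v$ degenerates to a line. If $v$ is active, $\Pi_v$ is
an affine plane with four directions. The two \emph{axis} directions are
$\varepsilon_v(1-x_v)$ and $\varepsilon_vx_v$. Their sum and difference are the
two \emph{diagonal} directions, which vanish nowhere on $D$. A \emph{cross} is
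the union of the two diagonal lines through a point $p_v(i_0,j_0)$, that is,
\begin{equation}\label{eq:cross}
 \{p_v(i,j):\ i=i_0\iff j=j_0\}.
\end{equation}

\begin{planedef}
A family $(\Pi_v)_{v\in V}$ of the form~\eqref{eq:plane} is a \emph{plane
certificate} if, for every active vertex $v$ that is not pair-covered, the set
\[
 S_v=\Pi_v\cap\bigcup_{u\in N(v)}\Pi_u
\]
lies in no cross of $\Pi_v$.
\end{planedef}

\begin{theorem}[Exact three-state characterization]\label{thm:three}
For every graph and every nonempty binary domain, a scheme with three uniform
states exists if and only if a plane certificate exists. Hence $m_G(D)\le3$ if
and only if there is a signed certificate or a plane certificate.
\end{theorem}

The second assertion follows from the first, Lemma~\ref{lem:uniform} and
Theorem~\ref{thm:known}.

\begin{proof}[Sufficiency]
Draw $R$ uniformly from $\F_3$. For each $p\in\Pi_u\cap\Pi_v$, the edge $uv$
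carries one bit that tells whether $p(x)=R$. A pair edge also carries the secret
of one endpoint, which lets both endpoints decode.

For each input, $U_v=\varepsilon_v(x)(R-t_v(x))$ is uniform. The bit of
$p_v(i,j)$ tells whether $U_v=i$ if $x_v=0$, and whether $U_v=j$ if $x_v=1$.
So the view of $v$ is a function of $(x_v,U_v)$, which gives privacy. Let $v$ be
active and not pair-covered. Its views for $(x_v,U_v)=(0,i_0)$ and $(1,j_0)$
coincide exactly when $S_v$ lies in the cross~\eqref{eq:cross}. The certificate
excludes this, which gives correctness.
\end{proof}

\begin{proof}[Necessity]
For each vertex $v$ and each occurring value $b$ of $x_v$, list the three views
at one input with $x_v=b$ as $A_v^b(i)$, $i\in\F_3$. By privacy, every other
such input gives a permutation of this list. All permutations of $\F_3$ are
affine, so there are $t_v,\varepsilon_v$ with
\[
 \View_v\bigl(x,\ t_v(x)+\varepsilon_v(x)i\bigr)=A_v^{x_v}(i).
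\]
Define $\Pi_v$ by~\eqref{eq:plane}.

Let $v$ be active and not pair-covered, and let $e=uv$. The distribution of $W_e$
does not depend on the input. For a symbol $\omega$ of probability $1/3$, let
$p(x)$ be the state that produces it at input $x$. Then $p=p_v(i,j)$, where $i$
and $j$ are the positions at which $A_v^0$ and $A_v^1$ show $\omega$ on $e$. In
the same way $p\in\Pi_u$, so $p\in S_v$.

Suppose that $S_v$ lies in the cross~\eqref{eq:cross}. Then $A_v^0(i_0)$ shows
$\omega$ on $e$ if and only if $A_v^1(j_0)$ does. At most one occurring symbol
on $e$ has probability other than $1/3$, so the two views agree on $e$. This
holds for every edge at $v$ and contradicts correctness.
\end{proof}

The intersections in a plane certificate force some of the planes into a space
of small dimension. This gives a lower bound that holds on all graphs.

\begin{theorem}[Half-cube bound]\label{thm:half}
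If $G$ has $n$ vertices and $|D|>2^{n-1}$, then $m_G(D)\ge4$.
\end{theorem}
The proof is in Appendix~\ref{app:half}. The threshold is sharp, since the
even-weight vectors have a two-state scheme on $K_n$ for $n\ge2$
(Theorem~\ref{thm:onebit}).

\section{The Exact Number of Random Bits}\label{sec:bits}

The full cube is the most expensive domain on every graph. For $G$ of minimum
degree at least two, define
\[
 \beta(G)=\max\left\{\frac{|I|}{|N(I)|-1}:
 \ I\ne\varnothing\text{ independent}\right\}.
\]
This is a variant of the reciprocal of Woodall's binding number~\cite{Woodall}.

\begin{theorem}[Unrestricted secrets]\label{thm:bits}
Let $G\ne K_3$ be connected with minimum degree at least two, and let
$k=\max\{2,\lceil\beta(G)\rceil\}$. Then
\[
 \max\{4,2^{\beta(G)}\}\le m_G(\F_2^V)\le2^k,
\]
and the upper bound is achieved with a uniform source. Thus $k$ fair random bits
are necessary and sufficient. If $\beta(G)$ is at most two or is an integer, then
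$m_G(\F_2^V)=2^k$.
\end{theorem}

The triangle needs three bits~\cite[Table~I]{Anil}. A vertex of degree at most
one rules out every scheme on the full cube, because the distribution of its view
does not depend on the input. So the number of bits is determined for all
connected graphs. For example, $m_{K_{2,s}}(\F_2^V)=2^s$ for $s\ge2$.

The construction replaces the two paths of~\cite[Prop.~6]{Mar} by forests, which
may share edges. Say that a forest \emph{covers} the vertices that have degree at
least two in it. Appendix~\ref{app:forests} proves the following.

\begin{proposition}[Forest cover]\label{prop:forests}
Under the assumptions of Theorem~\ref{thm:bits}, there are $k$ forests in $G$
that together cover $V$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Give each forest its own fair bit $R$, and root each of its nontrivial trees at a
leaf. An edge from $v$ to a child carries the XOR of $R$ and all secrets on the
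path from the root to $v$. For a uniform bit $U$, the vertex $v$ sees $U$ on its
parent edge and $U\xor x_v$ on its child edges. The forests use independent bits,
so the complete view is private. A covered vertex has both a parent and a child,
so it decodes.

Conversely, take a scheme with $m$ states. Theorem~\ref{thm:half} gives $m\ge4$.
Let $I$ be a nonempty independent set, and consider the $2^{|I|}$ inputs that
vanish outside $I$. By privacy, each $s\in N(I)$ has the same set of at most $m$
possible views on all these inputs. Fix one $s_0\in N(I)$ and one of its possible
views. For each input choose a state that produces this view. The views of $N(I)$
contain all shares incident to $I$, so they determine the input. Hence
$2^{|I|}\le m^{|N(I)|-1}$.
\end{proof}

\section{The Exact $K_n$ Classification}

\subsection{One random bit}

On a complete graph, the signed certificate can be replaced by a condition on
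$\Rel(D)$ alone.

\begin{theorem}[$K_n$ one-bit criterion]\label{thm:onebit}
Let $n\ge2$. Then $m_{K_n}(D)\le2$ if and only if $\Rel(D)$ contains at least one
of the following:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item a vector of weight two;
\item two nonzero vectors with disjoint supports;
\item two vectors, possibly equal, whose supports cover $V$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sufficiency]
In case (a), put $x_u$ on the pair edge $uv$. The other vertices are served by
the forest scheme of Section~\ref{sec:bits} on a Hamiltonian path from $u$ to
$v$.

In the other cases we build a connected multigraph $\Gamma$ whose \emph{edges}
are the elements of $V$ and whose even sets all belong to $\Rel(D)$. In case (b),
arrange each support as a cycle, possibly a loop. Join the two cycles by a path,
possibly of length zero, made of the remaining elements. In case (c), let the
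supports be $A$ and $B$. If $A\setminus B$, $B\setminus A$ and $A\cap B$ are all
nonempty, arrange them as three paths between two nodes. Otherwise the all-one
vector belongs to $\Rel(D)$, and we take a single cycle.

Fix $x^0\in D$. The bits $x_v\xor x_v^0$ sum to zero around every cycle of
$\Gamma$. So there are bits $h_\xi(x)$ at the nodes such that
$h_\xi(x)\xor h_\zeta(x)=x_v\xor x_v^0$ whenever $v$ joins $\xi$ and $\zeta$.
For a fair bit $R$, let the edge $uv$ of $K_n$ carry $R\xor h_\xi(x)$ for each
node $\xi$ common to $u$ and $v$. Every node meets at least two elements of $V$.
Thus $v$ sees exactly the values at its two ends, which are a uniform bit and
its XOR with $x_v\xor x_v^0$.
\end{proof}
Necessity is proved in Appendix~\ref{app:complete}.

\subsection{Explicit three-state schemes}\label{sec:examples}

The ternary cycle scheme of~\cite[Thm.~5]{Mar} extends directly to
\[
 D_n=\{x\in\{0,1\}^n:x_1+\dots+x_n\equiv0\pmod3\}.
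\]
The edge following $v$ on the cycle $1,2,\dots,n$ carries $R+x_1+\dots+x_v$,
with $R$ uniform in $\F_3$. For $n\ge4$ the vectors of weight three span
$\F_2^n$. Hence $\Rel(D_n)=\{0\}$ and $m_{K_n}(D_n)=3$.

On $K_4$, up to symmetry, this congruence accounts for every domain of cost
three. On larger graphs congruences are not enough.

\begin{proposition}\label{prop:petersen}
There is a domain $D$ with $m_{K_{10}}(D)=3$ such that, for coefficients $c_v$
in any abelian group, $\sum_vx_vc_v$ is constant on $D$ only if all $c_v$ are
zero.
\end{proposition}
\begin{proof}
Let $D$ consist of all $x$ for which the edges of the Petersen graph can be
colored by $\F_3$ so that $v$ sees three equal colors if $x_v=0$, and three
distinct colors if $x_v=1$. (An equal-or-distinct encoding also underlies the
six-state scheme of~\cite{Anil}.) Fix one coloring for each $x$, and let each
edge reveal whether its color equals a uniform $R\in\F_3$. If $x_v=0$, the view
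is $111$ with probability $1/3$ and $000$ otherwise. If $x_v=1$, it is a uniform
unit vector. This is a scheme.

Clearly $0\in D$. Deleting the ends of any edge $uv$ leaves a graph with a
spanning $8$-cycle. Color this cycle alternately by $1,2$ and all other edges
by $0$. This shows that the indicator of $V\setminus\{u,v\}$ lies in $D$. Next
fix a vertex and give color $i$ to all edges at its $i$th neighbor. The other six
vertices form a hexagon whose outgoing edges have colors $0,1,2,0,1,2$ in cyclic
order. Give each hexagon edge the color that differs from those of the outgoing
edges at its ends. This yields an input of weight seven.

If $\sum_vx_vc_v$ is constant, it is zero. Then $c_u+c_v$ has the same value on
all edges. The graph is connected and not bipartite, so all $c_v$ equal one
element $c$. Now $8c=7c=0$, so $c=0$. In particular $\Rel(D)=\{0\}$, and
Theorem~\ref{thm:onebit} excludes two states.
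\end{proof}

\subsection{The classification theorem}

\begin{theorem}[Exact binary classification]\label{thm:main}
A connected graph $G$ satisfies $m_G(D)\le4$ for all nonempty
$D\subseteq\F_2^V$ if and only if $G\ne K_3$ and
\begin{equation}\label{eq:hall}
 |I|\le2|N(I)|-2
\end{equation}
for every nonempty independent set $I$. On every such graph, and in particular on
$K_n$ for all $n\ge4$,
\[
 m_G(D)=
 \begin{cases}
 1,&\text{if all active vertices are pair-covered},\\
 2,&\text{else, if a signed certificate exists},\\
 3,&\text{else, if a plane certificate exists},\\
 4,&\text{otherwise},
 \end{cases}
\]
and $m_G(D)=4$ whenever $|D|>2^{n-1}$. On $K_n$ with $n\ge4$, all four values
occur, and a signed certificate exists exactly when one of the conditions
(a)--(c) of Theorem~\ref{thm:onebit} holds.
\end{theorem}
\begin{proof}
Condition~\eqref{eq:hall} says that the minimum degree is at least two and that
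$\beta(G)\le2$. The first assertion is therefore Theorem~\ref{thm:bits} together
with the remarks after it. The four cases and the bound for large $D$ follow from
Theorems~\ref{thm:known}, \ref{thm:three} and~\ref{thm:half}. On $K_n$ apply
Theorem~\ref{thm:onebit}. The four values are attained by a single vector, the
even-weight vectors, $D_n$ and the full cube.
\end{proof}

Condition~\eqref{eq:hall} holds if the minimum degree is at least two and
$|N(I)|\ge|I|$ for all independent $I$. Apart from $K_3$, the theorem thus covers
all Hamiltonian graphs and all connected regular graphs of degree at least two.
For $n=4$, Appendix~\ref{app:complete} derives from it the computer-assisted part
of~\cite[Thm.~7]{Mar}.

\begin{corollary}[Marszalik's list]\label{cor:k4}
We have $m_{K_4}(D)=3$ if and only if, up to negating and permuting coordinates,
$D$ consists of $0000$ and at least three of the four vectors of weight three.
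\end{corollary}
These are the orbits called $T_6$ and $C_5$ in~\cite{Mar}.

\section{Conclusion}

The four values found on $K_4$ persist on all larger complete graphs. Apart from
the triangle, a connected graph of minimum degree at least two needs more than
two random bits only when some independent set has few neighbors. Two questions
remain. For nonintegral $\beta(G)>2$, we determine the number of bits for the
full cube exactly, but the number of states only within a factor of two. We also
do not know the complexity of deciding whether a plane certificate exists.

\appendices

\section{Reduction to a Uniform Source}\label{app:uniform}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
First replace the share on each pair edge by the secret of one endpoint. Both
endpoints can then decode, and each new view is a function of the old view and
the local bit. So we still have a scheme.

Let $r_*$ be the state of weight $1/2$ if there is one. Otherwise let it be a
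state whose weight differs from both others. Cancelling common states proves the
following.

$(*)$ If two sets of states have equal mass and exactly one contains $r_*$, then
they are $\{r_*\}$ and its complement.

If no weight is $1/2$, privacy and $(*)$ show that $\View_v(x,r_*)$ depends only
on $x_v$. Fixing $r_*$ then gives a deterministic scheme, as in~\cite{Mar}.

Now let $r_*$ have weight $1/2$, and let the fair bit $b$ indicate whether the
state differs from $r_*$. Call a non-pair edge \emph{fine} if its share is neither
constant nor uniform on two symbols. This property does not depend on the input.
At every input, a fine share distinguishes the two states other than $r_*$, while
all other shares depend on the state only through $b$. Replace every fine share
by $b$. We claim that the result is a scheme with source $b$.

A vertex without a fine edge is unaffected, so let $v$ have a fine edge. The set
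of states that produces a given original view of $v$ is never the complement of
$\{r_*\}$. By $(*)$, the original $\View_v(x,r_*)$ depends only on $x_v$. For the
same reason, the value of a fine share at $r_*$ does not depend on $x$. On every
other edge, the values at $b=0$ and $b=1$ determine each other by a rule that does
not depend on $x$. Hence the new view and the pair $(b,\View_v(x,r_*))$ determine
each other. This pair reveals $x_v$, and its distribution depends only on $x_v$.
\end{proof}

\section{Proof of the Half-Cube Bound}\label{app:half}

\subsection{Crosses and orderings}

\begin{lemma}\label{lem:cross}
Let $v$ be active.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item A diagonal line and a point of $\Pi_v$ lie in a common cross.
\item If $S\subseteq\Pi_v$ lies in no cross but is covered by a line and a point,
then $S$ is an axis line with at most one extra point.
\item If $u\ne v$ has no pair relation with $v$, then $\Pi_u\cap\Pi_v$ is empty,
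a point or a diagonal line.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), draw the line of the other diagonal direction through the point. For
(ii), the line is an axis line by (i). If $S$ misses one of its points, then $S$
lies in a noncollinear triple. The three sides of this triple have distinct
directions, so one is diagonal, contrary to (i). For (iii), any other
intersection would make an axis direction of $\Pi_v$ a direction of $\Pi_u$. Its
support $\{x:x_v=b\}$ is a nonempty proper subset of $D$, so it would equal
$\{x:x_u=b'\}$ for some $b'$. This is a pair relation.
\end{proof}

We use the $st$-numbering theorem of Lempel, Even and Cederbaum
(see~\cite{EvenTarjan}): for any edge $st$ of a $2$-connected graph, the vertices
can be ordered from $s$ to $t$ so that every other vertex has an earlier and a
later neighbor.

\begin{lemma}\label{lem:order}
Let $J$ be a graph with at least two vertices, and let $Z\subseteq V(J)$. Suppose
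that for every vertex $y$, every component of $J-y$ meets $Z$. Then $V(J)$ has an
order in which each vertex outside $Z$ has an earlier and a later neighbor.
\end{lemma}
\begin{proof}
Every component of $J$ meets $Z$ as well. Add two adjacent vertices $s,t$, each
joined to all of $Z$. The new graph is $2$-connected. Restrict an $st$-numbering
to $J$.
\end{proof}

Let $\rk X$ be one more than the dimension of the affine hull of $X$, with
$\rk\varnothing=0$. For an ordered family of point sets $C_v$, let $C_v^-$ and
$C_v^+$ consist of the points of $C_v$ that lie in an earlier set and in a later
set, respectively. By submodularity, adding $C_v$ to the earlier sets raises the
rank by at most $\rk C_v-\rk C_v^-$. Summing in the given order and in its reverse
yields
\begin{equation}\label{eq:two}
 2\rk\bigcup_vC_v\le\sum_v\bigl(2\rk C_v-\rk C_v^--\rk C_v^+\bigr).
\end{equation}
Call the summand the \emph{cost} of $v$. The inequality also holds if every rank
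is taken after applying one fixed linear map.

\subsection{Proof of Theorem~\ref{thm:half}}

Assume that $m_G(D)\le3$. We show that $|D|\le2^{n-1}$. The case $n=1$ is trivial,
and we may take $G=K_n$. If $\Rel(D)\ne\{0\}$ we are done. Otherwise all vertices
are active and none is pair-covered. Theorem~\ref{thm:onebit} gives $m_G(D)>2$, so
Theorem~\ref{thm:three} provides a plane certificate.

\emph{Step 1: a minimal subsystem.}
Call $v\in B\subseteq V$ \emph{served in $B$} if
\[
 S_v(B)=\Pi_v\cap\bigcup_{u\in B\setminus\{v\}}\Pi_u
\]
lies in no cross. Choose an inclusion-minimal $B$ with $|B|\ge2$ in which all
vertices but at most one are served. Such a set exists because $V$ qualifies. Let
$c$ be the exceptional vertex, or any vertex of $B$ if there is none. Put
$U=B\setminus\{c\}$ and fix $w\in U$.

Call $v\in U$ \emph{thin} if $S_v(B)$ is covered by a line and a point. Its
\emph{core} $C_v$ is then the axis line given by Lemma~\ref{lem:cross}(ii). For
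the other $v\in U$ put $C_v=S_v(B)$, and put $C_c=\Pi_c$. No core lies in a cross.
The core of a thin vertex has rank two, and all other cores have rank three.
Moreover:

$(\dagger)$ For $v\in U$, any cover of $C_v$ by two or more nonempty subsets has
total rank at least $\rk C_v+1$.

Indeed, two points do not cover a line, and a cover by at least two sets of total
rank at most three lies within a line and a point.

Let $C=\bigcup_{v\in U}C_v$. We claim that
\begin{equation}\label{eq:root}
 |\Pi_c\cap C|\ge2.
\end{equation}
Suppose that $\Pi_c\cap C\subseteq\{p\}$. For $v\in U$, every point of
$C_v\setminus\{p\}$ then lies in another plane indexed by $U$. In particular
$|U|\ge2$. The same holds for $p$, unless at most one of these planes contains
it. So all vertices of $U$ but at most one are served in $U$, contrary to
minimality.

Let $a_1$ count the thin vertices that have an extra point lying in $C$, and let
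$a_0$ count the other thin vertices. Put $h=\lfloor a_0/2\rfloor$. Let $L$ be the
direction space of the affine hull of $C\cup\Pi_c$.

\emph{Step 2: $\dim L\le|B|-h$.}
For $v\in U$, call a point of $C_v$ \emph{loose} if it lies in no other core, and
let $\lambda_v$ be the number of such points. A loose point of $C_v$ lies in
$\Pi_u$ for some $u\in U\setminus\{v\}$. It belongs to $S_u(B)\setminus C_u$, so
it is the extra point of $u$. Hence $\sum_v\lambda_v\le a_1$.

Let $J$ be the graph on $B$ in which two vertices are adjacent if their cores
meet. Let $Z$ consist of $c$, $w$ and all $v$ with $\lambda_v>0$. Suppose that a
component $X$ of some $J-y$ misses $Z$. Then every vertex of $X$ is served in
$X\cup\{y\}$. This set omits $c$ or $w$, contrary to minimality. So we may order
$B$ by Lemma~\ref{lem:order}.

For $v\in U$, the sets $C_v^-$ and $C_v^+$ and the loose singletons cover $C_v$.
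If $v\ne w$, at least two of these sets are nonempty. For $\lambda_v=0$ this
follows from the order, and for $\lambda_v>0$ from $|C_v|\ge3$. By $(\dagger)$,
the cost of $v$ is at most $\rk C_v-1+\lambda_v$. By subadditivity, the cost of
$w$ exceeds this bound by at most one. By~\eqref{eq:root}, the cost of $c$ is at
most four. Now~\eqref{eq:two} gives
\begin{align*}
 2(\dim L+1)&\le(2|U|-a_0-a_1)+a_1+1+4\\
 &=2|B|+3-a_0.
\end{align*}
Since $\dim L$ is an integer, $\dim L\le|B|-h$.

\emph{Step 3: a quotient of dimension at most $h$.}
For the $a_1$ thin vertices counted above, let $C'_v$ be $C_v$ together with its
extra point. For all other $v\in B$ let $C'_v=C_v$. The union is still
$C\cup\Pi_c$. Exactly $a_0$ of these sets are lines, and each of the others spans
its plane $\Pi_v$. Let $M\subseteq L$ be the sum of the direction spaces of the
spanned planes.

For $v\in U$, every point of $C'_v$ now lies in another set $C'_u$. The minimality
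argument of Step~2 therefore lets us apply Lemma~\ref{lem:order} to the
intersection graph of the sets $C'_v$, with $Z=\{c,w\}$. Use~\eqref{eq:two} for
this order, with ranks taken modulo $M$. Each set becomes a point, except for at
most $a_0$ sets that remain lines. Outside $Z$, a point has cost zero and a line
has cost at most one. Each of $c$ and $w$ exceeds these bounds by at most one.
Hence $2(\dim L/M+1)\le a_0+2$, that is, $\dim L/M\le h$.

\emph{Step 4: counting.}
Each $x\in D$ defines two linear functionals $f\mapsto\pm f(x)$ on $L$. They are
distinct because $\varepsilon_c\in L$. Either one determines the restriction of
$x$ to $B$. Indeed, $L$ contains an axis direction of each $v\in B$, and whether
it vanishes at $x$ determines $x_v$.

The space $M$ is spanned by diagonal directions, so it has a basis of functions
that vanish nowhere. On each of these basis vectors our functionals take only the
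values $\pm1$. Their number is therefore at most
\begin{align*}
 2^{\dim M}3^{\dim L/M}&=2^{\dim L}(3/2)^{\dim L/M}\\
 &\le2^{|B|}(3/4)^h\le2^{|B|}.
\end{align*}
So $D$ has at most $2^{|B|-1}$ restrictions to $B$, and $|D|\le2^{n-1}$.
\hfill$\square$

\section{Covering the Vertices by Forests}\label{app:forests}

The next lemma is the hyperforest decomposition theorem of Frank, Kir\'aly and
Kriesell~\cite{FKK}. The case $k=1$ is due to Lov\'asz~\cite{Lovasz}. We include
its derivation from Rado's theorem~\cite{Rado}: a family of sets in a matroid has
an independent transversal if the union of any $j$ of them has rank at least $j$.

\begin{lemma}\label{lem:rado}
Let a bipartite graph with sides $X,Y$ satisfy $|X'|\le k(|N(X')|-1)$ for all
nonempty $X'\subseteq X$. Then it contains $k$ forests such that each vertex of
$X$ has degree two in one of them and is isolated in the others.
\end{lemma}
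\begin{proof}
Take the direct sum of $k$ copies of the cycle matroid of the complete graph on
$Y$. Assign to $v\in X$ all copies of all pairs in $N(v)$. Given $X'\subseteq X$,
split it into parts $X'_i$ according to the components of its incident edges. The
union of its assigned sets has rank $\sum_ik(|N(X'_i)|-1)\ge|X'|$. Take an
independent transversal, and replace the pair chosen for $v$ by the two-edge path
through $v$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:forests}]
We start from a critical independent set, a standard device (see~\cite{Larson}).
Among independent sets, including the empty set, let $I$ be an inclusion-minimal
maximizer of $|I|-|N(I)|$. Put $T=N(I)$ and $Q=V\setminus(I\cup T)$.

For every nonempty $Y\subseteq T$ we have
\begin{equation}\label{eq:surplus}
 |N(Y)\cap I|\ge|Y|+1,
\end{equation}
since otherwise $I\setminus N(Y)$ would be a smaller maximizer. Every independent
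$A\subseteq Q$ satisfies $|N(A)\cap Q|\ge|A|$, since otherwise $I\cup A$ would
have a larger value than $I$. For arbitrary $X\subseteq Q$, let $A$ be the set of
isolated vertices of $G[X]$. Then $N(X)\cap Q$ contains the disjoint sets
$X\setminus A$ and $N(A)\cap Q$, so it has at least $|X|$ elements. Hall's theorem
gives a permutation $\sigma$ of $Q$ with $\sigma(v)\in N(v)$. Each orbit of
$\sigma$ has at least two vertices, and it has a spanning path starting at any of
them.

We first cover a nonempty set $X$, using only edges inside $X$, so that
$V\setminus X$ is a union of orbits. We then enlarge $X$.

\emph{Start when $I\ne\varnothing$.}
Take $X=I\cup T$. Lemma~\ref{lem:rado}, applied to the edges between $I$ and $T$,
gives forests $F_1,\dots,F_k$ that cover $I$. Each vertex of $I$ is isolated in
all but one of them. By~\eqref{eq:surplus}, the lemma with the sides exchanged
gives a single forest $F^*$ in which every $s\in T$ has degree two. Root its trees
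in $I$. Each $s\in T$ then has a parent $\pi(s)$ and one child $\mu(s)$, and these
children are distinct.

Process $T$ by increasing depth in $F^*$. For $s\in T$, choose $F_j$ in which
$\mu(s)$ is isolated. This is possible because $k\ge2$ and no earlier step has
touched $\mu(s)$. If $s$ is isolated in $F_j$, add $s\pi(s)$. Then add $s\mu(s)$.
Each added edge has an end that was isolated, so $F_j$ remains a forest. It now
covers $s$.

\emph{Start when $I=\varnothing$.}
Let $P=p_1\cdots p_\ell$ be a longest path whose vertex set $X$ is a union of
orbits. All neighbors of its ends lie in $X$, since otherwise another orbit could
be appended. Hence $\ell\ge3$. If $\ell=3$, then $X$ is a triangle. As $G\ne K_3$
is connected, we could reorder $P$ and append an orbit. So $\ell\ge4$. There are
three cases.
\begin{enumerate}[leftmargin=*]
\item If $p_1p_\ell\in E$, take $F_1=P$ and $F_2=p_2p_1p_\ell p_{\ell-1}$.
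\item If $p_1p_\ell\notin E$ and $|N(p_1)\cup N(p_\ell)|\ge3$, take $F_1=P$. In
$F_2$, join each end to two neighbors, using two different pairs. These four edges
contain no cycle.
\item Otherwise $N(p_1)=N(p_\ell)=\{p_2,p_{\ell-1}\}$. If $\ell=4$, the first case
applies to the path $p_1p_2p_4p_3$. The value $\ell=5$ is impossible, as $\sigma$
would map $\{p_1,p_3,p_5\}$ into $\{p_2,p_4\}$. If $\ell\ge6$, take the paths
\[
 F_1=p_{\ell-1}p_1p_2\cdots p_{\ell-2},\quad
 F_2=p_2p_\ell p_{\ell-1}\cdots p_3.
\]
They cover $p_1,\dots,p_{\ell-3}$ and $p_4,\dots,p_\ell$, respectively.
\end{enumerate}

\emph{Enlarging $X$.}
If $X\ne V$, take a longest path $zp_1\cdots p_\ell$ such that $z\in X$ and the
$p_i$ form a nonempty union of orbits outside $X$. Such a path exists by
connectivity, and $\ell\ge2$. The vertex $p_\ell$ has a neighbor
$y\ne p_{\ell-1}$. By maximality, $y$ lies in $X$ or on the path. Add the path to
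$F_1$, and add the two edges $yp_\ell$ and $p_\ell p_{\ell-1}$ to $F_2$. The $p_i$
were isolated in both forests, so no cycle arises. All $p_i$ are now covered. Add
them to $X$ and repeat.
\end{proof}

\section{The Converses for $K_n$ and $K_4$}\label{app:complete}

\subsection{The one-bit criterion}

The girth argument in the next lemma is classical; compare Erd\H{o}s and
P\'osa~\cite{EP}. Loops count as cycles and contribute two to the degree.

\begin{lemma}\label{lem:cycles}
A nonempty multigraph of minimum degree at least two has two edge-disjoint cycles,
or its edge set is the union of two even sets.
\end{lemma}
\begin{proof}
Suppose that there are no two edge-disjoint cycles. Then the multigraph is
connected. If it is a cycle, we are done. Otherwise suppress the nodes of degree
two. The result has minimum degree at least three. Let it have $\nu$ nodes, $\mu$
edges and girth $\gamma$. Deleting the edges of a shortest cycle leaves a forest,
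so $3\nu/2\le\mu\le\nu-1+\gamma$. Thus $\nu\le2\gamma-2$, with equality only if
all degrees are three.

This excludes $\gamma=1$. It also excludes $\gamma\ge5$, because the nodes of a
shortest cycle would have distinct neighbors off the cycle, giving
$\nu\ge2\gamma$. For $\gamma=2,3,4$ we have $\nu\ge2,4,6$, respectively, so
equality holds. The multigraph is then a triple edge, $K_4$ or $K_{3,3}$. Each has
a proper edge coloring with three colors, and any two color classes form an even
set.
\end{proof}

\begin{proof}[Necessity in Theorem~\ref{thm:onebit}]
Suppose that (a) fails. Then no vertex is pair-covered, and at most one is
inactive. Take a signed certificate $(H,q)$. Form an auxiliary graph on
$V\times\F_2$ in which each $e=uv\in H$ joins $(u,q_u(e))$ to $(v,q_v(e))$. Let
$\Gamma$ have the components of this graph as nodes. Each $v\in V$ is an edge of
$\Gamma$ and joins the components of $(v,0)$ and $(v,1)$.

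Let $A\subseteq V$ be even in $\Gamma$. Each component contains an even number of
elements of $A\times\F_2$. Pair them by paths, and let $z\subseteq H$ be the sum
of these paths modulo two. Then $z$ has odd degree at $(v,b)$ exactly when
$v\in A$. So $z$ is even in $G$, and $\turn_q(z)$ is the indicator of $A$. Hence
all even sets of $\Gamma$ belong to $\Rel(D)$.

If there is an inactive vertex $d$, identify its two ends in $\Gamma$. An even set
of the new multigraph differs from an old one at most in $d$, so it still belongs
to $\Rel(D)$. Every active vertex has both signs, so $\Gamma$ now has minimum
degree at least two. Lemma~\ref{lem:cycles} gives (b) or (c).
\end{proof}

\subsection{The three-state domains on $K_4$}

We compare source permutations across a single bit flip, as was done for one orbit
in~\cite[App.~D]{Mar}. With planes, the comparison handles all domains at once.

\begin{lemma}\label{lem:flip}
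If $D\subseteq\F_2^4$ has no pair relation and has a plane certificate on $K_4$,
then no two inputs are at Hamming distance one.
\end{lemma}
\begin{proof}
At most one vertex is inactive. Suppose that $y,z\in D$ differ only at $d$, and
call the other vertices $a,b,c$. For $u\ne d$, equation~\eqref{eq:plane} gives a
permutation $\pi_u$ of $\F_3$ with $p(z)=\pi_u(p(y))$ for all $p\in\Pi_u$. We use
three facts.

First, there are no $r,s$ with $\pi_a(r)=\pi_b(r)=\pi_c(r)=s$. Otherwise every
$p\in S_d$ would satisfy $p(y)=r\iff p(z)=s$, which places $S_d$ in a cross.
Second, if $\pi_u$ and $\pi_v$ agree nowhere, then $\Pi_u\cap\Pi_v=\varnothing$.
Third, if $\pi_u\ne\pi_v$, then $|\Pi_u\cap\Pi_v|\le1$. This follows from
Lemma~\ref{lem:cross}(iii), because the points of a diagonal line take all three
values at $y$.

Suppose that the three permutations are distinct. Two of them, say $\pi_a$ and
$\pi_b$, have the same sign and so agree nowhere. If $a$ were active, $S_a$ would
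be covered by a point and a diagonal line, contrary to
Lemma~\ref{lem:cross}(i). The same holds for $b$. This gives two inactive
vertices, which is impossible.

We may therefore assume that $\pi_a=\pi_b$. By the first two facts, $\Pi_c$ misses
$\Pi_a$ and $\Pi_b$. So $S_c=\Pi_c\cap\Pi_d$, which forces $c$ to be inactive and
$a,b$ to be active. As $S_a$ lies in no cross, $\Pi_a\cap\Pi_b$ and
$\Pi_a\cap\Pi_d$ are distinct parallel diagonal lines. The same holds for
$\Pi_a\cap\Pi_b$ and $\Pi_b\cap\Pi_d$.

Let $\eta$ be the common direction of these three lines. For $v\in\{a,b,d\}$, the
directions of $\Pi_v$ are spanned by $\eta$ and $\eta x_v$. Choose a point on each
line and add the three cyclic differences. This gives
\[
 \eta\,(\kappa+\kappa_ax_a+\kappa_bx_b+\kappa_dx_d)=0
\]
with constants in $\F_3$ and $\kappa_a,\kappa_b\ne0$. Since $\eta$ vanishes
nowhere, the second factor is zero on $D$. Comparing $y$ and $z$ gives
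$\kappa_d=0$. Then $x_a$ and $x_b$ determine each other, which is a pair relation.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:k4}]
The listed domains lie in $D_4$ and have no nonzero relation of even weight. They
have cost three by Section~\ref{sec:examples} and Theorem~\ref{thm:known}.

Conversely, let $m_{K_4}(D)=3$. Then $D$ has no pair relation and contains inputs
of both parities. By Lemma~\ref{lem:flip}, inputs of opposite parity are at
distance three. So every even input is adjacent in the cube to the complement of
every odd input.

Suppose that each parity occurs at least twice. Two vertices of the cube have at
most two common neighbors, so the even inputs and the complemented odd inputs form
a square. The two coordinates that are fixed on this square give a pair relation
on $D$, a contradiction.

Hence one parity occurs only once. After negating coordinates, this input is
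$0000$ and all others have weight three. If the weight-three vectors with zeros at
$i$ and at $j$ were both missing, we would have $x_i=x_j$ on $D$. So at most one
of them is missing.
\end{proof}

\end{document}
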